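# Almost Sure Asymptotic Normality Of A-Optimal Subsampling And A Window Of Failing Subsample Sizes In A Big Data Linear Regression Model

Claude

*Autonomous unpublished manuscript*

A Preprint

**Abstract**

The A-optimal distributions for subsampling in least squares are derived from a normal limit whose hypotheses they typically violate. For i.i.d. data, we study when that limit holds for them. For the whole coefficient vector it holds almost surely, without truncation, if the errors are integrable and have no atom at zero. For part of the vector it can fail, even for a treatment contrast with normal errors. Suppose that the covariates are bounded and satisfy small-ball conditions, and that the errors have finite variance and a bounded density, continuous and positive at zero. If a stratum with no influence on the target shares coefficients with the other data, then normality is governed by a random walk of dimension $d\ge1$. For subsample sizes $r\sim n^a(\log n)^b$, $0<a<1$, normality in probability fails exactly when $a=1/2$ and $0\le b\le 1$. Almost sure normality holds below this window. Above it, it holds exactly when $d\ge3$ and either $a>1/2$ or $b>1+1/(d-2)$. Enlarging the subsample can take the coverage of a fixed confidence ellipsoid from its nominal level to zero. A vanishing truncation level much larger than $(\log r)/r$ restores the optimal normal limit, and this order is sharp.

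**Keywords** Asymptotic normality; A-optimal sampling; Dvoretzky–Erdős test; Sample size determination; Truncation

## 1 Introduction

Consider the regression model

$$y_i=\beta^\top x_i+\varepsilon_i,\quad i=1,\dots,n,\tag{1}$$

where the $(x_i,\varepsilon_i)$ are i.i.d. copies of $(x,\varepsilon)$. We assume throughout that $x\in\mathbb R^p$ is independent of $\varepsilon$, that $E\varepsilon=0$, and that $\Gamma=E(xx^\top)$ is finite and positive definite. Let $X$ be the design matrix, $\hat\beta_{\rm ols}$ the least squares estimator and $e_i$ its residuals. Given the data, draw indices $I_1,\dots,I_r$ independently from a distribution $\pi$, and approximate $\hat\beta_{\rm ols}$ by a measurable minimizer

$$\hat\beta_r^*\in\arg\min_b\sum_{j=1}^r(y_{I_j}-b^\top x_{I_j})^2/\pi_{I_j}.\tag{2}$$

Zhang, Tan and Peng (2023)[19] proved that, under conditions on $\pi$, this estimator is asymptotically normal (ASN) along almost every sample path. For a $q\times p$ matrix $A$, they minimized the trace of the limiting variance of $A\hat\beta_r^*$ and obtained

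$$\hat\pi_{A,i}\propto\|A(X^\top X)^{-1}x_i\|\,|e_i|.\tag{3}$$

They also gave a sample size formula for confidence regions of prescribed volume. Their conditions for ASN, however, exclude (3) when the error density is continuous and positive at zero (Remark 1). They recommend truncating (3) from below, and choose the level numerically. This raises the question studied here: *is almost sure ASN true for the distributions that it was used to derive, and if not, how much truncation is needed?*

The normality theorems known to us keep small probabilities out by assumption. Zhu, *et al.* (2015)[20], Wang, *et al.* (2018)[16] and Ai, *et al.* (2021)[1] use moment conditions with $\pi_i$ in the denominator. Wang, *et al.* (2022)[17] require $\max_i(n\pi_i)^{-1}=O_P(1)$, and Ma, *et al.* (2020)[13] require a polynomial lower bound tied to $r$. The recent results of Dong, *et al.* (2026)[6] and Wang and Xi (2026)[18] also bound the probabilities from below. The usual safeguard is the defensive mixture of Hesterberg (1995)[11]. Optimal probabilities for general linear targets are treated by Imberg, *et al.* (2023)[12].

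The answer depends on $A$. For nonsingular $A$, no truncation is needed. For $q<p$, some observations may have no influence on the target in the population, such as those in the third arm of a trial when the first two arms are compared. Under (3) they receive tiny positive probabilities. If none is drawn, or very many are, no harm results. If a moderate number are drawn, their enormous weights spoil the nuisance coefficients. That error enters the target multiplied by a matrix of order $\sqrt{(\log r)/r}$, which exceeds the nominal error $r^{-1/2}$. The number of such draws is governed by a random walk in the covariates. Almost sure ASN therefore depends on whether the walk is recurrent, and on how fast it escapes.

Two earlier ideas are related. Almost sure and in-probability limits can differ for the bootstrap, and the law of the iterated logarithm has been used to exhibit bad sample paths; see Arcones and Giné (1989)[4] and Andrews (2000)[3]. Pázman and Pronzato (2006)[15] found irregular behavior of least squares under experimental designs that converge to a singular one. We have not found the window of subsample sizes, or the role of recurrence, in the literature.

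Section 2 introduces the walk and two examples. Section 3 states the normality results, and Section 4 treats sample size determination and truncation. Sections 5–7 contain the proofs. All results concern the exact probabilities (3) and their truncations, not pilot approximations to them.

## 2 The null stratum and its random walk

Let $A$ have rank $q$, and let $r=r_n\to\infty$ be nonrandom. Norms are Euclidean or Frobenius, and $P^*$ denotes probability given the data. Put $B=A\Gamma^{-1}$, $\mu=E\|Bx\|\,E|\varepsilon|$ and, with $0/0=0$,

$$T_n^*=\sqrt r\,A(\hat\beta_r^*-\hat\beta_{\rm ols}),\qquad \Sigma_A=\mu\,E|\varepsilon|\;E\frac{Bxx^\top B^\top}{\|Bx\|}.\tag{4}$$

The positive definite matrix $\Sigma_A$ is the almost sure limit of the optimal variance in [19]; see the proof of Lemma 2.

**Definition 1.** *ASN holds along a sample path if the conditional law of $T_n^*$ converges to $\mathcal N(0,\Sigma_A)$ on that path. It holds almost surely (a.s.) if it holds along almost every path. It holds in probability if the Prokhorov distance between these laws tends to zero in probability.*

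Call $N=\{Bx=0\}$ the *null stratum*. Let $\Gamma_0=E[xx^\top;N]$ and $\Gamma_1=\Gamma-\Gamma_0$. Denote their ranges by $V$ and $W$, and the orthogonal projections onto these by $\Pi_V$ and $\Pi_W$.

**Definition 2.** *The walk associated with $A$, and its normalized length, are*

$$S_n=\sum_{i=1}^nBx_ix_i^\top\Gamma^{-1}\Pi_V,\qquad\lambda_n=\frac rn\|S_n\|.\tag{5}$$

*Let $\mathcal D$ be the linear span of the support of $S_1$, and let $d=\dim\mathcal D$.*

The steps have mean $B\Pi_V=0$. We shall see that $\lambda_n$ measures the expected number of draws from $N$. Diagonalizing $\Gamma^{-1/2}\Gamma_0\Gamma^{-1/2}$ gives

$$\operatorname{rank}(\Pi_W\Gamma^{-1}\Pi_V)=\operatorname{rank}(\Gamma_1\Gamma^{-1}\Gamma_0)=\dim V+\dim W-p=\dim(V\cap W).\tag{6}$$

Thus $d\ge1$ exactly when $V\cap W\ne\{0\}$, that is, when the two strata share coefficients. For $q=1$ we have $d=\dim(V\cap W)$.

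Put $\gamma_n=(n^{-1}\log\log n)^{1/2}$ and $\phi(x)=\|\Pi_W\Gamma^{-1}x\|^2$. We use the following conditions.

**(C1)** The vector $x$ is bounded and $E\varepsilon^2<\infty$. The error has a bounded density $f$ that is continuous and positive at zero. Also $r=o(n/\log\log n)$.

**(C2)** There is a constant $C$ such that, for all $t>0$ and all $U\in\mathcal D$ with $\|U\|=1$,
$$P(0<\|Bx\|\le t)\le Ct,\qquad P(N,\ \|Ux\|\le t)\le Ct.$$

**(C3)** There are $c,t_0>0$ such that $E[\phi(x);N,\ \|Ux\|\le t]\ge ct$ for all $0<t\le t_0$ and all such $U$.

Condition (C3) is optional and only sharpens an iterated logarithm. We set

$$\ell(t)=\log t\,\log\log t,\qquad \ell_0(t)=\begin{cases}\ell(t)&\text{if (C3) holds},\\ \log t&\text{otherwise.}\end{cases}\tag{7}$$

**Example 1.** (Three dose levels) Let $x=(1,z)^\top$ with $z$ uniform on $\{-1,0,1\}$, and let $A=(0,1)$ select the slope. Then $N=\{z=0\}$ and $S_n=\frac32(\sum_i z_i,\,0)$. Hence $d=1$, and (C2) holds.

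**Example 2.** (Analysis of covariance) Let $x$ consist of indicators of the treatment arms and a vector $z\in\mathbb R^k$, $k\ge1$. Suppose that $z$ is independent of the arm, is centered, and has a bounded density with bounded support. Let $A=(K,0)$, where $K$ lists $q$ linearly independent contrasts that leave out at least one arm.

For arm $g$, of probability $p_g$, we have $Bx=K_g/p_g$, where $K_g$ is the $g$th column of $K$. So $N$ consists of the arms left out. The steps of the walk are $(K_g/p_g)(0,\,z^\top\operatorname{Var}(z)^{-1})$, and $d=qk$. Condition (C2) holds because $\|Bx\|$ takes finitely many values and the one-dimensional marginals of $z$ have uniformly bounded densities.

On $N$ we have $\phi(x)=\|\operatorname{Var}(z)^{-1}z\|^2$. Hence (C3) holds if $q=1$, $k\ge2$ and the density of $z$ is bounded away from zero near the origin. For a comparison of two arms, $S_n$ records the covariate imbalance between them.

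## 3 ASN under the A-optimal distributions

In this section the sampling distribution is (3), without truncation.

### 3.1 The whole coefficient vector

**Theorem 1.** *Suppose that $E|\varepsilon|<\infty$ and $P(\varepsilon=0)=0$. Let $A_n$ be data-dependent $p\times p$ matrices that converge a.s. to a nonsingular $A$, and sample from $\hat\pi_{A_n}$. Then ASN holds a.s. for every sequence $r_n\to\infty$.*

The choice $A_n=(X^\top X/n)^{1-\alpha/2}$ covers all the distributions $\hat\pi_\alpha$ of [19]. The errors may have infinite variance.

**Remark 1.** Condition (M4) of [19] bounds the matrix $n^{-2}\sum_ix_ix_i^\top/\pi_i$. Under (3), its trace is eventually at least a positive constant times $n^{-1}\sum_i\|x_i\|/|e_i|$. Replacing $|e_i|$ by $\max(|e_i|,\eta)$ and letting $\eta\downarrow0$ shows that this diverges a.s. whenever $E|\varepsilon|^{-1}=\infty$. Normal errors are an example.

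### 3.2 General linear functions

The first result describes a single sample path.

**Theorem 2.** *Assume (C1) and (C2). On an event of probability one, the following statements hold along every subsequence of $n$.*

*(a) If $\lambda_n\to0$, or if $\lambda_n/\ell(r)\to\infty$, then ASN holds.*

*(b) If $\lambda_n\to\lambda\in(0,\infty)$, then the conditional laws of $T_n^*$ are not tight.*

*(c) If $\lambda_n\to\infty$ and $\lambda_n=o(\ell_0(r))$, then $\|T_n^*\|\to\infty$ in $P^*$-probability. Moreover, $P^*\big(\|T_n^*\|\le\eta_n\sqrt{(\log r)/\lambda_n}\big)\to0$ for every $\eta_n\to0$.*

In particular, ASN holds a.s. when $d=0$. The failures in (b) and (c) occur on events where (2) has a unique solution.

Call $r_n$ *regular* if $r_n\gamma_n$ has a limit in $[0,\infty]$ and $r_n\sim R_n$ for a sequence with $R_n/n$ eventually nonincreasing. For $h=\ell$ or $h=\ell_0$, define

$$\rho_n(h)=\min\Big\{\frac{r_n}{\sqrt n},\frac{\sqrt n\,h(n)}{r_n}\Big\},\qquad \mathcal I(h)=\sum_{n\ge3}\frac1n\Big(\frac{\sqrt n\,h(n)}{r_n}\Big)^{d-2}.\tag{8}$$

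**Theorem 3.** *Assume (C1), (C2) and $d\ge1$.*

*(a) ASN holds in probability if $\rho_n(\ell)\to0$, and only if $\rho_n(\ell_0)\to0$.*

*(b) Let $r_n$ be regular. If $r_n\gamma_n\to0$, then ASN holds a.s. Suppose instead that $r_n\gamma_n\not\to0$. If $d\ge3$ and $\mathcal I(\ell)<\infty$, then ASN holds a.s. If $d\le2$ or $\mathcal I(\ell_0)=\infty$, then ASN fails along almost every path.*

Under (C3), both criteria are necessary and sufficient. Without (C3), a factor $\log\log n$ separates the two directions. That gap is invisible on the following scale, where Theorem 3 decides every case.

**Corollary 1.** *Assume (C1), (C2) and $d\ge1$, and let $r_n\sim n^a(\log n)^b$ with $0<a<1$. Then ASN holds or fails as follows.*

| Subsample size | In probability | A.s., $d\le2$ | A.s., $d\ge3$ |
|---|---|---|---|
| $a<1/2$, or $a=1/2$ and $b<0$ | holds | holds | holds |
| $a=1/2$ and $0\le b\le1$ | fails | fails | fails |
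| $a=1/2$ and $b>1$ | holds | fails | holds iff $b>1+\frac1{d-2}$ |
| $a>1/2$ | holds | fails | holds |

For example, compare two of three arms in Example 2, with normal errors and $r\sim n^{2/3}$. ASN holds in probability for any number of covariates. It holds almost surely if and only if there are at least three.

## 4 Sample size determination and truncation

**Subsample sizes.** Let $v_q$ be the volume of the unit ball of $\mathbb R^q$, and let $\chi^2_\alpha(q)$ be the upper $\alpha$-quantile of the chi-square law. Applied to $\Sigma_A$, the ellipsoid formula of [19] prescribes the size

$$r(\epsilon,\alpha)=\chi_\alpha^2(q)\,v_q^{2/q}\det(\Sigma_A)^{1/q}/\epsilon^2\tag{9}$$

for range of error $\epsilon$. The corresponding error region is $\mathcal E=\{\theta:r(\epsilon,\alpha)\,\theta^\top\Sigma_A^{-1}\theta\le\chi^2_\alpha(q)\}$, which has volume $\epsilon^q$. One would expect every size above (9) to be adequate too. This is false.

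**Corollary 2.** *Assume (C2), $d\ge1$ and the distributional conditions in (C1). Let $\epsilon=n^{-1/4}(\log n)^{1/8}$, so that (9) has order $\sqrt n(\log n)^{-1/4}$. The coverage $P^*(A(\hat\beta_r^*-\hat\beta_{\rm ols})\in\mathcal E)$ tends*

1. *to $1-\alpha$ a.s., under (3) with $r\sim r(\epsilon,\alpha)$;*
2. *to $0$ in probability, under (3) with the larger size $r\sim\sqrt n(\log n)^{1/4}$;*
3. *to $1$ a.s., under uniform sampling with the same larger size.*

**Truncation.** As in [19], truncation at level $L=L_n\ge0$ means sampling with $\pi_i\propto\max(\hat\pi_{A,i},L/n)$. The level may depend on the data.

**Theorem 4.** *Assume (C1). On an event of probability one, the following statements hold along every subsequence of $n$.*

*(a) If $L\to0$ and $rL/\log r\to\infty$, then ASN holds, with the optimal variance $\Sigma_A$.*

*(b) Assume also (C2) and $d\ge1$. If $rL\to\infty$, $rL=o(\log r)$ and $\lambda_n=O(rL)$, then $\|T_n^*\|\to\infty$ in $P^*$-probability.*

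Thus $L=(\log r)^2/r$ works for every $A$, at no first-order cost. The order $(\log r)/r$ cannot be lowered. Indeed, if $r\gamma_n\to0$, then $\lambda_n\to0$ and the untruncated estimator is ASN. By (b), a light truncation destroys this property.

**Remark 2.** Truncating a fixed percentage of the data need not help. Assume (C1) and (C2), and let $L$ be the empirical $\kappa$-quantile of the numbers $n\hat\pi_{A,i}$, where $0<\kappa<P(N)$. We show in Section 6 that $rL\asymp\lambda_n$ when $\lambda_n\to\infty$. So Theorem 4(b) applies whenever also $\lambda_n=o(\log r)$. With three equal arms, this includes truncation of 10% and of 30%.

## 5 Proof for the whole coefficient vector

In Sections 5 and 6 we fix a sample path in a suitable event of probability one. The symbols $O_P$, $o_P$ and $\Rightarrow$ refer to $P^*$. The constants $c,C>0$ may depend on the path, and inequalities hold for large $n$.

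Put $\Gamma_n=X^\top X/n$ and $B_n=A_n\Gamma_n^{-1}$, where $A_n=A$ except in Theorem 1. Let

$$a_i=B_nx_i,\qquad s_i=\|a_i\||e_i|,\qquad t_i=\max(s_i,L\bar s),\qquad w_i=\frac1{n\pi_i}=\frac{\bar t}{t_i}.$$

Bars denote averages over $i\le n$, and $L=0$ gives (3). For an array $g$ and an index set $H$, write

$$P_n[g;H]=\frac1n\sum_{i\in H}g_i,\qquad \hat P[g;H]=\frac1r\sum_{j:I_j\in H}w_{I_j}g_{I_j}.$$

We omit $H$ when it is the full index set. Define

$$M^*=\hat P[xx^\top],\qquad G^*=\hat P[xe],\qquad D^*=B_nM^*-A_n=(\hat P-P_n)[ax^\top].$$

The normal equations for $\Delta=\hat\beta_r^*-\hat\beta_{\rm ols}$ are $M^*\Delta=G^*$. Every solution therefore satisfies

$$A_n\Delta=B_nG^*-D^*\Delta.\tag{10}$$

**Lemma 1.** *If $\pi_i>0$ on $H$, then*
$$E^*\|\hat P[g]-P_n[g]\|\le\big(r^{-1}P_n[w\|g\|^2;H]\big)^{1/2}+2P_n[\|g\|;H^c].$$

PROOF. On $H$, the estimate is unbiased, with mean squared error at most $r^{-1}P_n[w\|g\|^2;H]$. On $H^c$, use the triangle inequality. □

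Indices with $g_i=0$ may be removed from $H$ at no cost, and we do so without comment.

**Lemma 2.** *If $B_n\to B$ and $L\to0$, then $\bar s\to\mu$, $\bar t\to\mu$ and $\sqrt rB_nG^*\Rightarrow\mathcal N(0,\Sigma_A)$.*

PROOF. The strong law gives $\hat\beta_{\rm ols}\to\beta$. Hence $g_i=a_ie_i$ satisfies $P_n\|g-Bx\varepsilon\|\to0$. This gives $\bar s\to\mu$, and $\bar s\le\bar t\le(1+L)\bar s$.

The $r$ summands $w_{I_j}g_{I_j}$ are bounded by $\bar t$. They have mean $B_nP_n[xe]=0$ and covariance $\bar tP_n[gg^\top/t]$. Replacing $t_i$ by $s_i$ changes $g_ig_i^\top/t_i$ by at most $L\bar s$, and the map $g\mapsto gg^\top/\|g\|$ is Lipschitz. So the covariance tends to $\Sigma_A$, and the Lindeberg theorem applies. □

PROOF (of Theorem 1). Fix $\eta>0$ and let $H=\{\eta\le\|x\|\le1/\eta,\ |\varepsilon|\ge\eta\}$. Since $B$ is nonsingular and $\hat\beta_{\rm ols}\to\beta$, the weights are eventually bounded on $H$. Lemma 1 gives

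$$\limsup_nE^*\|M^*-\Gamma_n\|\le2E[\|x\|^2;H^c].$$

The right side tends to zero along $\eta=1/k$, because $P(\varepsilon=0)=0$. Thus $M^*=\Gamma+o_P(1)$. With probability tending to one,

$$T_n^*=(AM^{*-1}B_n^{-1})\sqrt rB_nG^*.$$

The first factor tends to the identity, so Lemma 2 completes the proof. □

## 6 Proof for the pathwise criterion and truncation

Assume (C1) throughout this section. Let $U_n=S_n/\|S_n\|$, with $U_n=0$ if $S_n=0$. Subscripts $0$ and $1$ on $M^*,G^*,D^*$ denote restriction of the sums to $N$ and $N^c$, respectively.

We use two published results.

**(R1)** If $\mathcal C$ is a suitably measurable Vapnik–Chervonenkis class and $Eg^2<\infty$, then $\sup_{H\in\mathcal C}|P_n[g;H]-E[g;H]|=O(\gamma_n)$ a.s. See Dudley and Philipp (1983)[7] and Alexander and Talagrand (1989)[2].

**(R2)** Let $\zeta,\zeta',\zeta_1,\dots,\zeta_r$ be i.i.d. real variables and $h>0$. Esseen (1968)[10] proved that, with an absolute constant $C$,
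$$\sup_yP\Big(y\le\sum_j\zeta_j\le y+h\Big)\le Ch\big(rE\min\{(\zeta-\zeta')^2,h^2\}\big)^{-1/2}.$$

**Lemma 3.** *Almost surely, $\lambda_n=O(r\gamma_n)$, $P_n[xx^\top;N]=\Gamma_0+O(\gamma_n)$ and $P_n[xe;N]=O(\gamma_n)$. The last two bounds also hold with $N^c,\Gamma_1$ in place of $N,\Gamma_0$. Uniformly in $i$,*

$$e_i=\varepsilon_i+O(\gamma_n),\qquad a_i=Bx_i+O(\gamma_n),\qquad ra_i=-\lambda_nU_nx_i+o(1)\ \text{ for } i\in N.\tag{11}$$

*For $t\ge r^{-1/2}$ and each fixed bounded function $g$,*

$$P_n[1;|e|\le t]\le Ct,\qquad P_n\big[g(x)/|e|;\,|e|>r^{-1/2}\big]=(f(0)Eg(x)+o(1))\log r.\tag{12}$$

*Under (C2), for $t\ge r^{-1/2}$,*

$$P_n[1;N^c,\|a\|\le t]\le Ct,\qquad P_n[1+|e|;N,\|U_nx\|\le t]\le Ct,\tag{13}$$

*where the second bound requires $S_n\ne0$. Finally, assume (C2) and $S_n\neq0$, and let $\tau\to0$ with $\tau\ge r^{-1/2}$. Then $J_n(g,\tau)=P_n[\,|e|g(x)/\|U_nx\|;\,N,\|U_nx\|>\tau]$ satisfies*

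$$J_n(1,\tau)\le C\log(1/\tau),\qquad J_n(\phi,\tau)\ge\begin{cases}c\log(1/\tau)&\text{under (C3)},\\ c&\text{in general.}\end{cases}\tag{14}$$

PROOF. The opening bounds and the first two parts of (11) follow from the law of the iterated logarithm and the boundedness of $x$. Next,

$$B_n=B\Gamma\Gamma_n^{-1}=B-B(\Gamma_n-\Gamma)\Gamma^{-1}+O(\gamma_n^2).$$

For $i\in N$ we have $Bx_i=0$ and $x_i\in V$. Thus $a_i=-S_nx_i/n+O(\gamma_n^2)$. Since $r\gamma_n^2\to0$, this proves (11).

Apply (R1) to the sets $\{|\varepsilon|\le t\}$ and $\{\|Ux\|\le t\}$, with $t$ and the matrix $U$ arbitrary. As $f$ is bounded, (11) lets us replace $\varepsilon$ by $e$ at a further cost $O(\gamma_n)$. Since $\gamma_n=o(r^{-1/2})$, the first part of (12) follows, and so does (13).

For the remaining bounds, use
$$y^{-1}1[y>\tau]=\int_\tau^\infty1[\tau<y\le t]\,t^{-2}dt.$$
It shows that each empirical average differs from its population version by $O(\gamma_n/\tau)=o(1)$. The second part of (12) now follows from $E[|\varepsilon|^{-1};|\varepsilon|>\tau]\sim2f(0)\log(1/\tau)$.

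The population version of $J_n(g,\tau)$ is
$$E|\varepsilon|\int_\tau^\infty(F(t)-F(\tau))t^{-2}dt,\qquad F(t)=E[g(x);N,\|Ux\|\le t],$$
evaluated at $U=U_n$. Conditions (C2) and (C3) give the two logarithmic bounds. Since $\|Ux\|$ is bounded, the version with $g=\phi$ is also at least $c(E[\phi(x);N]-C\tau)$. By (6), $E[\phi(x);N]>0$ when $d\ge1$. □

Apply Lemma 1 to $g=ax^\top$ with $H=\{a\ne0,\ |e|>r^{-1/2}\}$. On this set, $w\|a\|^2\le C/|e|$. So (12) gives, for any $L\to0$,

$$D^*=O_P\big(\sqrt{(\log r)/r}\big).\tag{15}$$

By (10), (15) and Lemma 2, **ASN holds whenever $\Delta=o_P((\log r)^{-1/2})$.** The next two lemmas show that the logarithm in (15) is really present, and that it is independent of the draws from $N$.

**Lemma 4.** *Assume (C2) and $L=O((\log r)/r)$. Then*

$$M_1^*=\Gamma_1+O_P(r^{-1/8}),\qquad G_1^*=O_P(r^{-1/8}),\qquad\sqrt{r/\log r}\;D_1^*\Rightarrow Z.$$

*Here $Z$ is a centered Gaussian matrix with $E\|Zh\|^2=\mu f(0)E[\|Bx\|(x^\top h)^2]$. In particular, $Zh\neq0$ a.s. for each $h$ with $\Pi_Wh\ne0$.*

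PROOF. Let $H=N^c\cap\{|e|>r^{-1/2},\ \|a\|>r^{-1/4}\}$. On $H$ we have $t_i=s_i$ and $w_i\le Cr^{3/4}$. By (12) and (13), $P_n[1;N^c\setminus H]=O(r^{-1/4})$. Lemma 1 gives the first two assertions, using the Cauchy–Schwarz inequality for $P_n[|e|;N^c\setminus H]$.

The same bounds give
$$P_n[\|a\|;N^c\setminus H]\le Cr^{-1/2}+r^{-1/4}\cdot Cr^{-1/4}.$$
So the indices outside $H$ contribute only $O_P(r^{-1/2})$ to $D_1^*$.

The remaining summands $(wax^\top1_H)_{I_j}$ have bounded mean and norm $O(\sqrt r)$. After division by $\sqrt{r\log r}$, they are uniformly $o(1)$. Their second moment matrix is $\bar tP_n[\Psi(a,x)/|e|;H]$, where

$$\Psi(a,x)=\operatorname{vec}(ax^\top)\operatorname{vec}(ax^\top)^\top/\|a\|.$$

This function is Lipschitz in $a$ and vanishes at $a=0$. By (11), uniformly in $i$,
$$\Psi(a_i,x_i)1[i\in N^c,\|a_i\|>r^{-1/4}]=\Psi(Bx_i,x_i)+O(r^{-1/4}).$$
By (12), the second moment matrix divided by $\log r$ tends to $\mu f(0)E\Psi(Bx,x)$. The Lindeberg theorem completes the proof. □

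By the *null draws* we mean the positions $j$ with $I_j\in N$, together with the corresponding indices $I_j$.

**Lemma 5.** *In addition to the assumptions of Lemma 4, suppose that $\lambda_n+r\pi(N)=O(\log^2r)$. Then there are random matrices $Z_n=Z_n\Pi_W$, independent of the null draws, such that $Z_n\Rightarrow Z$ and*

$$T_n^*=-\sqrt{\log r}\,Z_n\Delta+O_P(1)+o_P(1)\|\Delta\|.\tag{16}$$

PROOF. Replace each null draw by a fresh draw from $\pi(\cdot\mid N^c)$, and call the resulting indices $I_j'$. Given the null draws, these are i.i.d. with law $\pi(\cdot\mid N^c)$, so they are independent of the null draws. Set

$$Z_n=\sqrt{\frac r{\log r}}\Big(\frac1r\sum_j(wax^\top)_{I_j'}-P_n[ax^\top;N^c]\Big).$$

Then $Z_n=Z_n\Pi_W$, since $x_i\in W$ on $N^c$. Each fresh term has bounded expected norm. Therefore

$$E^*\|\sqrt{\log r}\,Z_n-\sqrt rD_1^*\|\le C\sqrt r\,\pi(N)\to0.$$

Also, (11) gives $E^*\|\sqrt rD_0^*\|\le C(\lambda_n+1)/\sqrt r\to0$. Now use (10) and Lemmas 2 and 4. □

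**Lemma 6.** *Under the assumptions of Lemma 5, let $\nu=\nu_n\to\infty$ and $\sigma=\sigma_n\ge1$ satisfy $\sigma^2(\log r)/\nu\to\infty$. Suppose that $\Delta=O_P(1)$ and $\Delta=\Gamma^{-1}G_0^*+o_P(\nu^{-1/2})$. Suppose also that, for some $H\subset N$,*

$$\max_{i\in H}w_i|e_i|/r=o(\nu^{-1/2}),\qquad r^{-1}P_n[we^2\phi(x);H]\ge c\sigma^2/\nu.\tag{17}$$

*Then $P^*\big(\|T_n^*\|\le\eta_n\sigma\sqrt{(\log r)/\nu}\big)\to0$ for every $\eta_n\to0$.*

PROOF. Write $Y=\Pi_W\Gamma^{-1}G_0^*=\sum_j\zeta_j$, where
$$\zeta_j=r^{-1}(we\,\Pi_W\Gamma^{-1}x\,1_N)_{I_j}.$$
Fix $\eta>0$ and put $h=\eta\sigma/\sqrt\nu$. By (17), eventually $\|\zeta_j\|\le h$ whenever $I_j\in H$. Hence some coordinate $\zeta$ of $\zeta_1$ satisfies

$$rE^*\min(\zeta^2,h^2)\ge c\sigma^2/(p\nu).$$

Since $P^*(\zeta=0)\ge1/2$, the same lower bound holds for the symmetrization $\zeta-\zeta'$. By (R2), $\limsup_nP^*(\|Y\|\le h)\le C\eta$, with $C$ independent of $\eta$.

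The unit sphere of $W$ is compact, so Lemmas 4 and 5 give

$$\lim_{\eta\downarrow0}\limsup_n\sup_{u\in W,\|u\|=1}P^*(\|Z_nu\|\le\eta)=0.$$

The vector $Y$ depends only on the null draws, so it is independent of $Z_n$. Consequently
$$\lim_{\eta\downarrow0}\limsup_nP^*(\|Z_nY\|\le\eta^2\sigma/\sqrt\nu)=0.$$
Finally, $Z_n\Delta=Z_nY+o_P(\nu^{-1/2})$, and (16) gives the result. □

PROOF (of Theorem 2). Here $L=0$. By (11), $r\pi(N)\le C\lambda_n+o(1)$.

*Case 1: $\lambda_n\to0$.* With probability tending to one, there are no null draws. Then $M^*=M_1^*=\Pi_WM_1^*\Pi_W$, and $\Pi_W\Delta$ also solves the normal equations. Lemma 4 gives $\Pi_W\Delta=O_P(r^{-1/8})$. Since $A=B\Gamma=B\Gamma_1$, we have $A\Delta=A\Pi_W\Delta$. Applying (10) and (15) to $\Pi_W\Delta$ proves ASN.

*Case 2: $\lambda_n\to\infty$.* Write $\lambda=\lambda_n$, and note that $\lambda=o(\sqrt r)$. By (11), uniformly over $i\in N$ with $\|U_nx_i\|>\lambda^{-1/2}$,

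$$\frac{w_i}r=\frac{\mu+o(1)}{\lambda\|U_nx_i\||e_i|}.\tag{18}$$

Apply Lemma 1 to $xe1_N$ on this set. By (13) and (14),
$$G_0^*=O_P\big(\sqrt{(\log\lambda)/\lambda}\big).$$
Next apply it to $xx^\top1_N$ on $N\cap\{\|U_nx\|>\lambda^{-1/4},\,|e|>\lambda^{-1/4}\}$. There $w/r\le C\lambda^{-1/2}$, so $M_0^*=\Gamma_0+O_P(\lambda^{-1/4})$. Together with Lemma 4, this gives $M^*=\Gamma+O_P(\lambda^{-1/4})$ and

$$\Delta=\Gamma^{-1}G_0^*+O_P\big(r^{-1/8}+\lambda^{-3/4}\sqrt{\log\lambda}\big).\tag{19}$$

If $\lambda/\ell(r)\to\infty$, then $(\log r)(\log\lambda)/\lambda\to0$. So $\Delta=o_P((\log r)^{-1/2})$, which completes (a).

Now suppose that $\lambda=o(\ell_0(r))$. Take $\nu=\lambda$. Take $\sigma^2=\log\lambda$ under (C3), and $\sigma=1$ otherwise. In either case $\sigma^2(\log r)/\nu\to\infty$, and the remainder in (19) is $o_P(\nu^{-1/2})$. On $H=N\cap\{\|U_nx\|>\lambda^{-1/4}\}$, (18) gives $w|e|/r=O(\lambda^{-3/4})$. The second part of (17) follows from (18) and (14). Lemma 6 proves (c).

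*Case 3: $\lambda_n\to\lambda\in(0,\infty)$.* Pass to a subsequence on which $U_n\to U$. By (11) and the a.s. weak convergence of empirical measures, the measures $\sum_{i\in N}r\pi_i\delta_{(x_i,e_i)}$ converge weakly to the finite nonzero measure

$$Q=\lambda\mu^{-1}\|Ux\||\varepsilon|1_N\,dP.$$

The number of null draws thus has a Poisson limit with positive mean. Condition on its being $m=\dim V$, an event whose probability has a positive limit.

The null draws then converge in law to i.i.d. pairs $(\tilde x_k,\tilde\varepsilon_k)$, $k\le m$, with law proportional to $Q$. Their weights $w/r$ converge jointly with them to $\omega_k=\mu/(\lambda\|U\tilde x_k\||\tilde\varepsilon_k|)$. By Lemmas 4 and 5, $(M^*,G^*,Z_n)\Rightarrow(M,G,Z)$, where $Z$ is independent of

$$M=\Gamma_1+\sum_k\omega_k\tilde x_k\tilde x_k^\top,\qquad G=\sum_k\omega_k\tilde x_k\tilde\varepsilon_k.$$

By (C2), the law of $\tilde x_k$ is equivalent to that of $x$ given $N$. So with positive probability the $\tilde x_k$ form a basis of $V$. On this event $M$ is nonsingular, and we put $\delta=M^{-1}G$.

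We claim that $\Pi_W\delta\ne0$ a.s. on this event. If $\Pi_W\delta=0$, then $\Gamma_1\delta=0$, and hence $\sum_k\omega_k\tilde x_k(\tilde\varepsilon_k-\tilde x_k^\top\delta)=0$. Linear independence forces $\tilde\varepsilon_k=\tilde x_k^\top\delta$ for every $k$. The vector $(\tilde\varepsilon_k)_{k\le m}$ therefore lies in a subspace determined by the $\tilde x_k$. By (6), its dimension is at most
$$\dim W^\perp=m-\dim(V\cap W)<m.$$
This has probability zero, because the $\tilde\varepsilon_k$ have a density and are independent of the $\tilde x_k$. The claim follows.

Thus $Z\delta\ne0$ with positive probability. For some $\eta>0$, the open set of triples with $M$ nonsingular, $\|M^{-1}G\|<1/\eta$ and $\|ZM^{-1}G\|>\eta$ has positive limiting probability. The portmanteau theorem and (16) give

$$\liminf_nP^*\big(\|T_n^*\|>\tfrac12\eta\sqrt{\log r}\big)>0.$$

This proves (b). □

PROOF (of Theorem 4). Put $\nu=rL$. Since $w_i\le2/L$, Lemmas 1 and 3 show that $M^*-\Gamma$, $G^*$ and $G_0^*$ are all $O_P(\nu^{-1/2})$. In case (a), this gives $\Delta=O_P(\nu^{-1/2})=o_P((\log r)^{-1/2})$, and ASN follows.

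In case (b), Lemma 4 gives $\Delta=\Gamma^{-1}G_0^*+O_P(\nu^{-1}+r^{-1/8})$. By (11) and $\lambda_n=O(\nu)$, we have $s_i\le CL|e_i|$ on $N$. Hence $r\pi(N)=O(\nu)$, and $w_i/r\asymp1/\nu$ on $H=N\cap\{|e|\le1\}$. Moreover,

$$P_n[e^2\phi(x);H]\to E[\varepsilon^2;|\varepsilon|\le1]\,E[\phi(x);N]>0.$$

So (17) holds with $\sigma=1$, and Lemma 6 applies. □

PROOF (of Remark 2). On $N$, (11) gives $rs_i/\lambda_n=(\|U_nx_i\|+o(1))|e_i|$. Since $\kappa<P(N)$, the fraction of indices with $rs_i/\lambda_n\le K$ exceeds $\kappa$ for a large constant $K$.

On the other hand, suppose that $rs_i/\lambda_n\le\eta$. Then $|e_i|\le\sqrt\eta$, or $i\in N$ and $\|U_nx_i\|\le2\sqrt\eta$, or $i\in N^c$ and $\|a_i\|\le\sqrt\eta$. By (12) and (13), the fraction of such indices is at most $C\sqrt\eta$, which is less than $\kappa$ for small $\eta$. As $n\hat\pi_{A,i}=s_i/\bar s$, it follows that $rL\asymp\lambda_n$. □

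## 7 Proof for the subsample sizes

The walk $S_n$ is centered, has bounded steps, and is nondegenerate in $\mathcal D$. Thus $S_n/\sqrt n$ has a nondegenerate normal limit in $\mathcal D$, and $0<\limsup_n\|S_n\|/(n\gamma_n)<\infty$ a.s. We need two further classical results.

**(R3)** If $d\le2$, then $\liminf_n\|S_n\|<\infty$ a.s., by Chung and Fuchs (1951)[5].

**(R4)** Let $d\ge3$, and let $F$ be positive and eventually nondecreasing. Then $\liminf_n\|S_n\|/F(n)$ is a.s. $\infty$ or $0$, according as $\sum_nF(n)^{d-2}n^{-d/2}$ converges or diverges.

For Brownian motion, (R4) is the test of Dvoretzky and Erdős (1951)[8]; see Theorem 3.22 of Mörters and Peres (2010)[14]. To transfer it, use Einmahl (1989)[9] to couple the walk with a Brownian motion $\mathcal B$ so that $\|S_{\lfloor t\rfloor}-\mathcal B_t\|=o(t^{1/4})$ a.s. The Brownian test gives $\|\mathcal B_t\|/t^{1/4}\to\infty$, so the two norms are asymptotically equal.

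PROOF (of Theorem 3). (a) Suppose that $\rho_n(\ell)\to0$. Every subsequence has a further subsequence on which $r/\sqrt n\to0$ or $r/(\sqrt n\,\ell(n))\to\infty$. By the central limit theorem, $\lambda_n\to0$ or $\lambda_n/\ell(r)\to\infty$ in probability, and hence a.s. along yet another subsequence. Theorem 2(a) gives ASN in probability.

Conversely, suppose that ASN holds in probability but $\rho_n(\ell_0)\not\to0$. Choose a subsequence on which ASN holds a.s., $r\le C\sqrt n\,\ell_0(n)$, and $r/\sqrt n$ has a limit in $(0,\infty]$. On it, $\ell_0(r)\asymp\ell_0(n)$.

If the limit is finite, then $P(1\le\lambda_n\le2)$ has a positive limit. So $\lambda_n\in[1,2]$ infinitely often with positive probability, contradicting Theorem 2(b).

If the limit is infinite, thin the subsequence so that $\lambda_n\to\infty$ a.s. Along it, $\liminf\|S_n\|/\sqrt n$ is a.s. constant by the zero–one law. By the central limit theorem it is at most $\eta$ with positive probability, for every $\eta>0$. It is therefore zero, and $\liminf\lambda_n/\ell_0(r)=0$ a.s. This contradicts Theorem 2(c).

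(b) If $r\gamma_n\to0$, then $\lambda_n\to0$ a.s. If $d\ge3$ and $\mathcal I(\ell)<\infty$, then (R4) with $F(n)=n\ell(n)/R_n$ gives $\lambda_n/\ell(n)\to\infty$ a.s. In both cases Theorem 2(a) applies.

Now suppose that $r\gamma_n\not\to0$. By regularity, $r\gamma_n$ is bounded away from zero, so $\ell_0(r)\asymp\ell_0(n)$. Consider a path on which ASN holds, outside the null sets of Theorem 2 and of the results above.

By Theorem 2(b), $\lambda_n$ has no cluster point in $(0,\infty)$. Regularity and the bounded steps give $\lambda_{n+1}\le2\lambda_n+o(1)$, so the sequence cannot jump from near $0$ to near $\infty$. Hence $\lambda_n\to0$ or $\lambda_n\to\infty$. The law of the iterated logarithm excludes the first alternative.

Thus $\lambda_n\to\infty$, and so $\|S_n\|\to\infty$. By (R3), $d\ge3$. By Theorem 2(c), $\liminf\lambda_n/\ell_0(n)>0$. Finally, (R4) with $F(n)=n\ell_0(n)/R_n$ gives $\mathcal I(\ell_0)<\infty$. □

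Corollary 1 follows by substitution in (8).

PROOF (of Corollary 2). The first assertion follows from Corollary 1 with $a=1/2$ and $b=-1/4$.

For the second, put $\omega=(\log n)^{1/4}$. Then $r\sim\sqrt n\,\omega$, and $\mathcal E$ has diameter of order $n^{-1/4}\omega^{1/2}$. The ratio $\lambda_n/\omega$ converges in law to a positive random variable. So every subsequence has a further one along which, a.s., $\lambda_n\to\infty$ and eventually $\lambda_n\le\omega^{3/2}$. By Theorem 2(c), $\|A\Delta\|$ is then at least of order

$$\sqrt{(\log r)/(r\lambda_n)}\ge c\,n^{-1/4}\omega^{3/4}$$

in $P^*$-probability. This is of larger order than the diameter, so the coverage tends to zero.

Under uniform sampling, Lemma 1 with $w=1$ gives $\Delta=O_P(r^{-1/2})=o_P(\epsilon)$ along almost every path. Since $\mathcal E$ contains a ball of radius $c\epsilon$ about the origin, the third assertion follows. □
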